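# An integral test for the variation of solution paths in quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasiconjugates of a function $f$ on $\mathbb R^n$ are defined by minimizing $f$ over half spaces $\{x:\langle u,x\rangle\ge t\}$. The $H$-, $O$- and $R$-quasi-subdifferentials identify the solutions of these problems, but do not say how much the solutions move with the extra parameter $t$.

We determine the exact limit on this movement for $n\ge2$. Let $\psi$ be continuous and nondecreasing with $\psi(0)=0$. If $\int_0^1\psi(r)r^{-3}dr<\infty$, then for almost every $u$ the solutions that lie in a given bounded set, and are not unconstrained local minimizers, have finite $\psi$-variation in $t$. If the integral diverges, there is a Lipschitz essentially $H$-evenly quasiconvex function whose solution path is single-valued and continuous for $t>0$, but has infinite $\psi$-variation on every subinterval for almost every $u$. The same test is sharp for essentially strictly $R$-evenly quasiconvex functions, for the $H$- and $R$-quasi-subdifferentials along rays, and for a homogenized $O$-version in dimension at least three.

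**Keywords:** quasiconvex optimization, quasi-subdifferential, solution set, generalized variation, nested convex sets

## 1 Introduction

The $Q$-conjugate [12] of a function $f$ is

$$f^Q(v,t)=-\inf\{f(x):\langle v,x\rangle\ge t\}.$$

Fixing the extra parameter $t$ at $1$, $0$ or $-1$ gives the $H$-, $O$- and $R$-quasiconjugates [18, 13, 19]. Suzuki [16] studied the three corresponding quasi-subdifferentials. Under three forms of essential quasiconvexity, he obtained optimality conditions and characterizations of the solution set that have the same shape as in convex optimization.

In convex optimization, the optimality condition also controls the movement of the solution. Let $f$ be real-valued and strictly convex with superlinear growth. As $t$ increases, the minimizer of $f$ over $\{x:\langle v,x\rangle\ge t\}$ follows the curve $s\mapsto\nabla f^*(sv)$, $s>0$. Monotone maps have locally bounded variation [1], so this curve is locally rectifiable for almost every $v$. We ask how far the results of [16] can be strengthened in this direction. In the $R$ case, the question concerns the income expansion paths of a consumer with convex preferences.

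Earlier results treat other curves or use additional assumptions. Bounded steepest descent curves of quasiconvex functions have finite length [6]. Nested convex sets have been used to construct smooth convex problems with bad behavior, including a regularization path of infinite length [3, 4]. Rader [15] proved that demand is differentiable almost everywhere if utility is concave and demand is Lipschitz in income. Hölder estimates with exponent $1/2$ are known for the slopes of non-crossing plane curves with bounded second derivatives; see [5] and its references. Without a curvature or concavity assumption, we know of no earlier bound on the variation of solution paths.

We show that, for $n\ge 2$, the answer is the condition

$$\int_0^1\frac{\psi(r)}{r^3}\,dr<\infty. \tag{I}$$

Under (I), solution paths have finite $\psi$-variation in bounded sets for almost every direction, once unconstrained local minimizers are discarded. If (I) fails, this conclusion fails within the classes of [16], where the $O$ case is taken in homogenized form. Thus the $p$-variation is finite for $p>2$, but the quadratic variation can be infinite.

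The positive result rests on a jump inequality. It is analogous to the one behind Lépingle's theorem for martingales [11, 14], and we pass from jumps to variation by the same dyadic summation. The analogy ends at the exponent $2$. Brownian paths have finite variation for $\psi(r)\sim r^2/\log\log(1/r)$ [17], whereas solution paths can have infinite variation even for $\psi(r)\sim r^2/\log(1/r)$. The lower bound comes from a random self-affine construction in a triangle, in which the contributions of all scales add up.

Section 2 fixes the notation. Section 3 proves upper and lower bounds for nested sets. Section 4 applies them to the three types of objective functions.

## 2 Preliminaries

Throughout, $n\ge2$. We write $B$ for the closed unit ball of $\mathbb R^n$, $\Sigma$ for the unit sphere, and $\mu$ for the uniform probability measure on $\Sigma$. Intervals are nondegenerate unless stated otherwise. The symbol $C_n$ denotes constants depending only on $n$.

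The support function of a set $K$ is $h_K(v)=\sup_{x\in K}\langle v,x\rangle$. A point attaining this supremum is called a *$v$-maximizer* of $K$. For compact convex $K$, the $v$-maximizer is unique exactly when $h_K$ is differentiable at $v$, and it is then $\nabla h_K(v)$. Support functions and maximizers add under Minkowski addition.

We use the terminology of [16]. A set is $H$-, $O$- or $R$-evenly convex if it is an intersection of sets $\{x:\langle v,x\rangle<\alpha\}$ with $\alpha>0$, $\alpha=0$ or $\alpha<0$, respectively. The empty set and $\mathbb R^n$ count as all three. For $f:\mathbb R^n\to[-\infty,\infty]$, put $\operatorname{lev}(f,\le,\alpha)=\{x:f(x)\le\alpha\}$, and define $\operatorname{lev}(f,<,\alpha)$ likewise.

- The function $f$ is $H$-, $O$- or $R$-evenly quasiconvex if $\operatorname{lev}(f,\le,\alpha)$ is of that type for all $\alpha\in\mathbb R$.
- It is strictly $R$-evenly quasiconvex if $\operatorname{lev}(f,<,\alpha)$ is $R$-evenly convex for all $\alpha\in\mathbb R$.
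- In the $H$ case, the word *essentially* adds the requirement that every local minimizer is global. In the $O$ and $R$ cases, this is required only of local minimizers with $f(x)<\sup f$.

The Greenberg–Pierskalla subdifferential [8] is

$$\partial^{GP}f(x)=\{v: f(z)\ge f(x)\text{ whenever }\langle v,z\rangle\ge\langle v,x\rangle\}.$$

The sets $\partial^Hf(x)$, $\partial^Of(x)$ and $\partial^Rf(x)$ consist of its elements with $\langle v,x\rangle=1$, $0$ and $-1$, respectively. The next theorem explains our choice of classes, but our proofs do not use it. In it, $N_A$ is the normal cone and usc means upper semicontinuous.

**Theorem 1.** [16, Theorems 4, 7 and 11] *Let $f$ be usc, $A$ convex, $x_0\in A$, and $\alpha=\inf_Af$. Suppose that one of the following holds:*

(i) *$X=H$, $f$ is essentially $H$-evenly quasiconvex, and $\alpha>\inf f$;*

(ii) *$X=O$, $f$ is essentially $O$-evenly quasiconvex, and $\alpha<\sup f$;*

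(iii) *$X=R$, $f$ is essentially strictly $R$-evenly quasiconvex, and $\inf f<\alpha<\sup f$.*

*Then $x_0$ minimizes $f$ on $A$ if and only if $0\in\partial^Xf(x_0)+N_A(x_0)$.*

Let $\Omega_f$ be the set of points that are not local minimizers of $f$ in $\mathbb R^n$. Thus $x\in\Omega_f$ means that $x\in\operatorname{cl}\operatorname{lev}(f,<,f(x))$. For $v\neq0$, consider

$$(P)_{v,t}\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to }\langle v,x\rangle\ge t,\end{cases}$$

and let $S_f(v,t)$ be the set of its solutions in $\Omega_f$. Under the assumptions of Theorem 1, this is the whole solution set. A solution with $\langle v,x\rangle>t$ is a local minimizer, so

$$x\in S_f(v,t)\iff x\in\Omega_f,\quad \langle v,x\rangle=t,\quad v\in\partial^{GP}f(x). \tag{1}$$

Hence $S_f(\cdot,1)$, $S_f(\cdot,0)$ and $S_f(\cdot,-1)$ are the inverses of the three quasi-subdifferentials on $\Omega_f$. For $X\in\{H,R\}$, we also put

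$$D^X_f(u,t)=\partial^Xf(tu)\quad\text{if }t>0\text{ and }tu\in\Omega_f,$$

and $D^X_f(u,t)=\emptyset$ otherwise.

A *gauge* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The $\psi$-variation of a possibly set-valued map $F$ on $J\subset\mathbb R$ is

$$V_\psi(F;J)=\sup\Big\{\sum_{i=1}^m\psi(|x^i-x^{i-1}|):\ t_0<\dots<t_m\text{ in }J,\ x^i\in F(t_i)\Big\},$$

with $\sup\emptyset=0$. We say that $F$ has *finite $\psi$-variation in bounded sets* if $V_\psi(F(\cdot)\cap\rho B;\mathbb R)<\infty$ for every $\rho>0$.

**Lemma 1.** *If a gauge $\psi$ fails* (I)*, then so do $\psi(cr)$ for $c>0$ and $\min\{\psi(r),r^2\}$.*

*Proof.* The first claim follows by a change of variables. The second is clear if $\psi(r)\le r^2$ near $0$. Otherwise $\psi(r_j)>r_j^2$ for some sequence $r_j\to0$, and each interval $[r_j,2r_j]$ contributes at least $3/8$ to the integral. □

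We will use Banach's indicatrix theorem [2] in the following form. If $\Xi$ is a $1$-Lipschitz real function on an interval of length $L$, then

$$\int_{\mathbb R}\#\,\Xi^{-1}(y)\,dy\le L. \tag{2}$$

## 3 Maximizers of nested sets

Families of sets that are totally ordered by inclusion are a natural setting for first-order quasiconvex analysis; see [7]. In this section we study the movement of their maximizers.

### 3.1 An upper bound

Let $\mathcal K$ be a family of nonempty compact subsets of $\rho B$, totally ordered by inclusion. Call a sequence $x^0,\dots,x^m$ *$v$-admissible* if each $x^i$ is a $v$-maximizer of some $K_i\in\mathcal K$ and

$$\langle v,x^0\rangle<\dots<\langle v,x^m\rangle.$$

This forces $K_0\subset\dots\subset K_m$. Taking suprema over all $v$-admissible sequences, put

$$N_\lambda(v)=\sup\#\{i:|x^i-x^{i-1}|\ge\lambda\},\qquad W_\psi(v)=\sup\sum_i\psi(|x^i-x^{i-1}|).$$

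The closure of $\mathcal K$ in the Hausdorff metric is again totally ordered, and passing to it can only increase these quantities. We therefore assume that $\mathcal K$ is closed, and hence compact.

For each $m$, the tuples $(v,x^0,\dots,x^m)$ with a $v$-admissible sequence then form a $\sigma$-compact set. Projections of $\sigma$-compact sets are $\sigma$-compact. Hence $N_\lambda$, $W_\psi$ and the crossing numbers used below are Borel functions.

**Theorem 2.** *For every $\lambda>0$ and every gauge $\psi$,*

$$\int_\Sigma N_\lambda\,d\mu\le C_n\frac{\rho^2}{\lambda^2},\qquad \int_\Sigma W_\psi\,d\mu\le C_n\rho^2\int_0^{4\rho}\frac{\psi(r)}{r^3}\,dr .$$

*Proof.* By scaling, we may assume $\rho=1$, and then $\lambda\le2$. The sphere is covered by the radial projections of the $2n$ facets of a cube. For the first inequality, it therefore suffices to integrate $N_\lambda(v)$ over $v=(y_1,\dots,y_{n-1},1)$ with $|y_j|\le1$.

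Put $\ell=\lambda/(4n)$. A step $d=x^i-x^{i-1}$ of an admissible sequence satisfies

$$|d|\le\langle v,d\rangle+2\sum_{j<n}|d_j|.$$

If $|d|\ge\lambda$, then either $\langle v,d\rangle\ge2\ell$, or $|d_j|\ge2\ell$ for some $j<n$. The first case occurs at most $\sqrt n/\ell$ times. In the second case, the step *crosses* an interval $[a,b]=[k\ell,(k+1)\ell]\subset[-1,1]$ with $k\in\mathbb Z$. This means that one endpoint of the step has $j$-th coordinate at most $a$, and the other has $j$-th coordinate at least $b$.

There are at most $2n/\ell$ pairs $(j,k)$. So it suffices to show that, for each pair, the supremum of the number of crossings has integral at most $C_n/\ell$.

Fix $(j,k)$ and all coordinates of $v$ except $y=y_j$. Write $h_K(y)$ for $h_K(v)$, and define

$$g_K(p)=\min_{|y'|\le1}\{h_K(y')-py'\},$$

$$\xi(K)=\frac{g_K(a)-g_K(b)}{\ell},\qquad \sigma(K)=\frac{g_K(a)+g_K(b)}{\ell}.$$

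The function $g_K$ is concave in $p$ and nondecreasing in $K$. Hence $\sigma$ is nondecreasing on $\mathcal K$, and

$$|\xi(K)-\xi(K')|\le|\sigma(K)-\sigma(K')|.$$

Since $|h_K|\le\sqrt n$, the range of $\sigma$ lies in an interval of length $4\sqrt n/\ell$. Thus $\xi=\Xi\circ\sigma$ for some $1$-Lipschitz function $\Xi$ on that interval. Note that $\Xi$ does not depend on $y$.

Suppose that $K$ has a $v$-maximizer with $j$-th coordinate $p_0$. Then $h_K(y')\ge h_K(y)+p_0(y'-y)$ for all $y'$. It follows that the concave function $p\mapsto g_K(p)+py$ has maximum $h_K(y)$, attained at $p_0$. Consequently,

$$p_0\le a\ \Longrightarrow\ \xi(K)\ge y,\qquad p_0\ge b\ \Longrightarrow\ \xi(K)\le y.$$

In either case, $\xi(K)=y$ implies that this concave function is constant, and hence maximal, on $[a,b]$. Then

$$h_K(y)=g_K(a)+ay. \tag{3}$$

Now let step $i$ cross $[a,b]$. By the intermediate value theorem, $\Xi$ takes the value $y$ on $[\sigma(K_{i-1}),\sigma(K_i)]$.

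We claim that $\sigma(K_{i-1})<\sigma(K_i)$. Otherwise $g_{K_{i-1}}(a)=g_{K_i}(a)$ and $\xi(K_{i-1})=\xi(K_i)=y$. Then (3) gives $h_{K_{i-1}}(y)=h_{K_i}(y)$, contrary to admissibility.

The intervals $[\sigma(K_{i-1}),\sigma(K_i)]$ of the crossing steps therefore have positive lengths and disjoint interiors. A point belongs to at most two of them, so there are at most $2\,\#\,\Xi^{-1}(y)$ crossings. By (2), the integral of this bound in $y$ is at most $8\sqrt n/\ell$. Fubini's theorem completes the proof of the first inequality.

For the second, group the steps by length to obtain

$$W_\psi\le\sum_{k\ge0}\psi(2^{1-k})N_{2^{-k}}.$$

Now apply the first inequality and the estimate

$$\int_{2^{1-k}}^{2^{2-k}}\psi(r)r^{-3}dr\ge\tfrac3{32}\,4^k\psi(2^{1-k}).\qquad\square$$

The order $\lambda^{-2}$ is attained by familiar nested polygons.

**Example 1.** Let $K_0\subset\mathbb R^2$ be a regular $m$-gon with circumradius $1$, centered at $0$. Let $K_{i+1}$ be the regular $m$-gon whose edge midpoints are the vertices of $K_i$. The circumradius $\cos(\pi/m)^{-m^2}$ of $K_{m^2}$ is bounded in $m$. Every vertex of $K_{i+1}$ is at distance at least $\pi/m$ from every vertex of $K_i$. Hence the family $K_0,\dots,K_{m^2}$ has $N_{\pi/m}(u)\ge m^2$ for all but finitely many $u$.

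This example uses a fixed amount of area to produce one unit of quadratic variation at one scale. To show that (I) is necessary, we must use the same area at all scales.

### 3.2 A planar construction

The following lemma is the main step of the lower bound. Its second moment estimate follows the usual argument for multiplicative cascades [9].

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $\psi$ be a gauge that fails* (I) *and satisfies $\psi(r)\le r^2$, and let $N>0$. Then there are polytopes $0\in Q_1\subset\dots\subset Q_l\subset B$ and a Borel set $E\subset\Sigma$ with $\mu(E)\ge c$ such that, for every $u\in E$, the $u$-maximizers of $Q_1,\dots,Q_l$ are unique and form a sequence of $\psi$-variation greater than $N$.*

*Proof.* For an integer $M\ge2$ and $0<\lambda\le1$, put

$$a(\lambda)=\begin{cases}\psi(\lambda/4),&\lambda\ge1/M,\\0,&\lambda<1/M,\end{cases}\qquad \Lambda=\int_0^1\frac{a(r)}{r^3}\,dr .$$

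Since (I) fails, we can fix $M$ so that $\Lambda>\max\{1,576N\}$. Put $\delta=1/(4M)$ and $I=[1/2,1]$.

*Step 1: triangles and records.* In the $(x,z)$-plane, let

$$o=(0,0),\quad e=(1,0),\quad q_s=\Big(\frac s{1+s},\frac s{1+s}\Big),\quad T_s=\operatorname{conv}\{o,e,q_s\}\qquad(s\ge0).$$

The triangles $T_s$ increase with $s$. Put $\ell_y(x,z)=z-yx$. A term $p_j$ of a finite sequence of points is a *$y$-record* if it maximizes $\ell_y$ on $\{o,e,p_1,\dots,p_j\}$.

For $0\le s\le M-1$, define the affine map

$$\Phi_s(x,z)=\Big(1-\frac{x}{1+s},\ \frac{sx+\delta z}{1+s}\Big).$$

Then $\Phi_s(o)=e$ and $\Phi_s(e)=q_s$. Since $M\delta\le1+s$, the point $\Phi_s(q_M)$ lies on the segment from $e$ to $q_{s+\delta}$. Therefore

$$\Phi_s(T_M)\subset T_{s+\delta}. \tag{4}$$

A direct computation also gives

$$\ell_y\circ\Phi_s=\frac{\delta}{1+s}\,\ell_{-(s+y)/\delta}-y. \tag{5}$$

*Step 2: the recursion.* We define random finite sequences $P_k$ in $T_M$, together with random functions $Z_k(\lambda,y)$ on $(0,1]\times\mathbb R$. Let $P_0$ be empty and $Z_0=0$.

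For $0\le i<(M-1)/\delta$, take independent copies $(P_k^i,Z_k^i)$ of $(P_k,Z_k)$. Let $\omega$ be uniform on $[0,1)$ and independent of these copies. Put

$$s_i=(i+\omega)\delta,\qquad y_i=-\frac{s_i+y}{\delta}.$$

The sequence $P_{k+1}$ consists of $o$, then the blocks $\Phi_{s_i}(P_k^i)$ in increasing order of $i$, and finally $q_M$. Set

$$Z_{k+1}(\lambda,y)=a(\lambda)\mathbf 1_I(y)+\sum_iZ_k^i\Big(\frac{\lambda}{1+s_i},\,y_i\Big). \tag{6}$$

By induction, $Z_k$ is nondecreasing in $\lambda$, and it vanishes unless $\lambda\ge1/M$ and $-M\le y\le1$. Indeed, the $i$-th summand in (6) can be nonzero only if $|s_i+y|\le M\delta=1/4$. In that case,

$$-M\le y\le\frac14\qquad\text{and}\qquad\frac1{1+s_i}\le\gamma(y):=\frac1{\max\{1,|y|\}}. \tag{7}$$

In particular, the sum in (6) vanishes for $y\in I$.

We claim that $P_k$ has a subsequence of $y$-records, possibly empty, whose first coordinates $x_0,x_1,\dots$ satisfy

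$$\sum_j\psi\Big(\frac\lambda2|x_j-x_{j-1}|\Big)\ge Z_k(\lambda,y). \tag{8}$$

Assume this for $k$. For $y>1$ there is nothing to prove. For $y\in I$, the first term $o$ and the last term $q_M$ of $P_{k+1}$ are $y$-records. Their first coordinates differ by at least $1/2$, which gives (8).

Let $y<1/2$. By (4), all terms preceding block $i$ lie in $T_{s_i}$. Since $\ell_y(q_{s_i})\ge\ell_y(o)$, the maximum of $\ell_y$ on $T_{s_i}$ is attained at $e=\Phi_{s_i}(o)$ or at $q_{s_i}=\Phi_{s_i}(e)$. By (5), $\Phi_{s_i}$ therefore maps $y_i$-records of $P_k^i$ to $y$-records of $P_{k+1}$. It divides distances between first coordinates by $1+s_i$. Concatenating the subsequences given by the induction hypothesis proves (8) for $k+1$.

*Step 3: the first moment.* Put $\phi_k(\lambda)=\int_{\mathbb R}\mathbb EZ_k(\lambda,y)\,dy$. Averaging (6) over $\omega$ gives

$$\mathbb EZ_{k+1}(\lambda,y)=a(\lambda)\mathbf 1_I(y)+\frac1\delta\int_0^{M-1}\mathbb EZ_k\Big(\frac\lambda{1+s},-\frac{s+y}\delta\Big)ds. \tag{9}$$

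Integrate in $y$ and substitute $r=\lambda/(1+s)$. Since $\phi_k(r)=0$ for $r<1/M$, we obtain

$$\phi_{k+1}(\lambda)=\frac{a(\lambda)}2+\lambda\int_0^\lambda\frac{\phi_k(r)}{r^2}\,dr .$$

These are the Picard iterates of a Volterra equation on $[1/M,1]$ with a bounded nonnegative kernel. They increase to its unique bounded solution. Substitution shows that this solution is

$$\phi(\lambda)=\frac{a(\lambda)}2+\frac{\lambda^2}2\int_0^\lambda\frac{a(r)}{r^3}\,dr .$$

As $a(\lambda)\le\lambda^2$ and $\Lambda\ge1$, it follows that

$$\phi_k(\lambda)\le\Lambda\lambda^2\ \text{ for all }k,\qquad \phi_k(1)\ge\Lambda/3\ \text{ for large }k. \tag{10}$$

For $y\notin I$, (7) and monotonicity in $\lambda$ bound the right side of (9) by $\phi_k(\gamma(y)\lambda)$. For $y\in I$, the right side equals $a(\lambda)$. Hence, for all $k$,

$$\mathbb EZ_k(\lambda,y)\le\Lambda\lambda^2\gamma(y)^2. \tag{11}$$

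*Step 4: the second moment.* The numbers $y_i$ are distinct points of a translate of $\mathbb Z$, so

$$\sum_i\gamma(y_i)^2\le2\Big(1+\sum_{j\ge1}j^{-2}\Big)<6.$$

By (6), (7) and (11),

$$\mathbb E[Z_{k+1}(\lambda,y)\mid\omega]\le6\Lambda\lambda^2\gamma(y)^2.$$

Given $\omega$, the summands in (6) are independent. Therefore

$$\mathbb E\big[Z_{k+1}(\lambda,y)^2\big]\le36\Lambda^2\lambda^4\gamma(y)^4+\mathbb E\sum_iZ_k^i\Big(\frac\lambda{1+s_i},y_i\Big)^2 .$$

Put $b_k(\lambda)=\int_{\mathbb R}\mathbb E[Z_k(\lambda,y)^2]\,dy$. Since $\int\gamma^4=8/3$,

$$b_{k+1}(\lambda)\le96\Lambda^2\lambda^4+\int_0^\infty b_k\Big(\frac\lambda{1+s}\Big)ds .$$

Since $\int_0^\infty(1+s)^{-4}ds=1/3$, induction gives $b_k(\lambda)\le144\Lambda^2\lambda^4$.

*Step 5: conclusion.* Fix $k$ with $\phi_k(1)\ge\Lambda/3$, and let

$$Y=\{y\in[-24,24]:Z_k(1,y)\ge\Lambda/576\}.$$

By (11), the region $|y|>24$ contributes at most $\Lambda/12$ to $\phi_k(1)$. The set $[-24,24]\setminus Y$ also contributes at most $\Lambda/12$. Thus $\mathbb E\int_YZ_k(1,y)\,dy\ge\Lambda/6$. By the Cauchy–Schwarz inequality and Step 4, the expected Lebesgue measure of $Y$ is at least $72^{-2}$.

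Fix an outcome $P_k=(p_1,\dots,p_l)$ for which $Y$ has at least this measure. Regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^n$, and put

$$Q_j=\tfrac12\operatorname{conv}\{o,e,p_1,\dots,p_j\}.$$

Let $E$ be the set of $u\in\Sigma$ with $u_2>0$ and $-u_1/u_2\in Y$, with the null set removed on which some $Q_j$ has several maximizers. Then

$$\mu(E)=\frac1{2\pi}\int_Y\frac{dy}{1+y^2}\ge\frac{1}{2\pi\cdot577\cdot72^2}=:c.$$

If $u\in E$, $y=-u_1/u_2$ and $p_j$ is a $y$-record, then $p_j/2$ is the $u$-maximizer of $Q_j$. By (8) with $\lambda=1$, the sequence of maximizers has $\psi$-variation at least $\Lambda/576>N$. □

### 3.3 Continuous families

Let $\mathcal X$ be the set of continuous nondecreasing families $K=(K_\theta)_{0\le\theta\le1}$ of compact convex subsets of $B$ with $K_0=\{0\}$. It is complete under the uniform Hausdorff distance.

Let $\mathcal X_0$ consist of those $K$ for which every $K_\theta$ has a unique $u$-maximizer $x_\theta(u)$ for every $u\in\Sigma$. By compactness, $x_\theta(u)$ is then continuous in $(\theta,u)$. We use a category argument of the kind familiar for convex bodies [10].

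**Theorem 3.** *Let $\psi$ be a gauge that fails* (I)*. Then there is $K\in\mathcal X_0$ such that, for almost every $u\in\Sigma$,*

$$V_\psi\big(\theta\mapsto x_\theta(u)+\theta w;\,J\big)=\infty$$

*for every $w\in\mathbb R^n$ and every interval $J\subset[0,1]$.*

*Proof.* Put $\psi_0(r)=\min\{\psi(r/2),(r/2)^2\}$. This gauge fails (I) by Lemma 1. For vectors $d$ and $d'$, we have $|d|/2\le\max\{|d+d'|,|d'|\}$, and so

$$\psi_0(|d|)\le\psi(|d+d'|)+|d'|^2.$$

The map $\theta\mapsto\theta w$ has finite quadratic variation on $[0,1]$. Hence it suffices to prove the theorem for $\psi_0$ and $w=0$.

The set $\mathcal X_0$ is a $G_\delta$ in $\mathcal X$. Indeed, for each $m$, the families in which some $K_\theta$ has two $u$-maximizers at distance at least $1/m$, for some $u\in\Sigma$, form a closed set.

The set $\mathcal X_0$ is also dense. Replace $h_{K_\theta}(v)$ by

$$\int_{SO(n)}h_{K_\theta}(Uv)\varphi(U)\,dU,$$

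where $\varphi$ is a smooth probability density concentrated near the identity. These functions are smooth away from $0$, and they are the support functions of a nearby element of $\mathcal X$. Thus $\mathcal X_0$ is a nonempty Baire space.

Write $V(K,u,J)=V_{\psi_0}(\theta\mapsto x_\theta(u);J)$ whenever the $u$-maximizers of all the sets $K_\theta$ are unique. If this holds for $K\in\mathcal X$, and $K^j\in\mathcal X_0$ tends to $K$, then the $u$-maximizers converge for each $\theta$. Hence

$$\liminf_jV(K^j,u,J)\ge V(K,u,J). \tag{12}$$

For an interval $J\subset[0,1]$ with rational endpoints and $N\in\mathbb N$, let

$$\mathcal U_{J,N}=\big\{K\in\mathcal X_0:\ \mu\{u:V(K,u,J)>N\}>1-1/N\big\}.$$

This set is open in $\mathcal X_0$ by (12) and Fatou's lemma. We show that it is dense.

Let $K\in\mathcal X_0$ and $0<\varepsilon<1$. After a small monotone change of parameter, we may assume that $K_\theta$ is constant on a closed interval $J'\subset J$. Choose $m$ with $(1-c)^m<1/N$. Apply Lemma 2 to the gauge $\psi_0(\varepsilon r/m)$, obtaining $Q_1,\dots,Q_l$ and $E$. Averaging over independent random rotations shows that there are rotations $U_1,\dots,U_m$ with

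$$\mu\Big(\bigcup_iU_iE\Big)\ge1-(1-c)^m>1-1/N.$$

Choose disjoint closed subintervals $J_1,\dots,J_m$ of $J'$. Let $G^i\in\mathcal X$ pass through $\{0\},U_iQ_1,\dots,U_iQ_l$ on $J_i$, by linear interpolation of support functions, and be constant before and after $J_i$. Put

$$K'_\theta=(1-\varepsilon)K_\theta+\frac\varepsilon m\sum_{i=1}^mG^i_\theta .$$

Then $K'\in\mathcal X$ is within distance $\varepsilon$ of $K$. Only finitely many polytopes are interpolated, so for almost every $u$ the $u$-maximizers of all the sets $K'_\theta$ are unique.

On $J_i$, only the summand $G^i$ varies. Hence $V(K',u,J)>N$ for almost every $u\in\bigcup_iU_iE$. By (12) and Fatou's lemma, all elements of $\mathcal X_0$ close enough to $K'$ belong to $\mathcal U_{J,N}$. This proves density.

By Baire's theorem, the countably many sets $\mathcal U_{J,N}$ have a common element. It has the required property. □

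## 4 Variation of solution sets and quasi-subdifferentials

We begin with the positive result. It needs no assumption on $f$, because local minimizers are excluded in the definitions of $S_f$, $D_f^H$ and $D_f^R$.

**Theorem 4.** *Let $f:\mathbb R^n\to[-\infty,\infty]$, and let $\psi$ be a gauge satisfying* (I)*. Then, for almost every $u\in\Sigma$, the maps $S_f(u,\cdot)$, $D^H_f(u,\cdot)$ and $D^R_f(u,\cdot)$ have finite $\psi$-variation in bounded sets.*

*Proof.* It suffices to treat one radius $\rho\in\mathbb N$ at a time. Apply Theorem 2 to the nonempty sets among

$$K_\alpha=\rho B\cap\operatorname{cl}\operatorname{lev}(f,<,\alpha),\qquad\alpha\in[-\infty,\infty].$$

By (1), every $x\in S_f(u,t)\cap\rho B$ is a $u$-maximizer of $K_{f(x)}$ with $\langle u,x\rangle=t$. So the $\psi$-variation of $S_f(u,\cdot)\cap\rho B$ is at most $W_\psi(u)$, which is integrable.

Next let $(X,\tau)$ be $(H,1)$ or $(R,-1)$. Consider the nonempty sets among

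$$K'_\alpha=\{w\in\rho B:\langle w,z\rangle\le\tau\text{ for all }z\in\operatorname{lev}(f,<,\alpha)\}.$$

They are compact and totally ordered by inclusion. Let $v\in D^X_f(u,t)\cap\rho B$ and $x=tu$. Then $v\in K'_{f(x)}$. Since $x\in\Omega_f$, every $w\in K'_{f(x)}$ satisfies $\langle w,x\rangle\le\tau=\langle v,x\rangle$. Thus $v$ is a $u$-maximizer of $K'_{f(x)}$. Moreover, $\langle u,v\rangle=\tau/t$ is strictly monotone in $t$, so Theorem 2 applies again. □

Theorem 4 also applies to the multipliers for a general convex constraint set $A$ under translation. Put $F(b)=\inf_{A+b}f$. Suppose that $x\in\Omega_f\cap(A+b)$, $v\in\partial^{GP}f(x)$ and $-v\in N_{A+b}(x)$.

If $\langle v,b'\rangle\ge\langle v,b\rangle$, then $A+b'\subset\{z:\langle v,z\rangle\ge\langle v,x\rangle\}$. Hence $F(b)=f(x)$ and $v\in\partial^{GP}F(b)$. The inequality $F(b+z-x)\le f(z)$ shows that $b\in\Omega_F$. So, for $b=tu$ with $t>0$, the multipliers normalized by $\langle v,b\rangle=\pm1$ belong to $D^H_F(u,t)$ or $D^R_F(u,t)$.

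### 4.1 For $H$-evenly quasiconvex objective functions

**Theorem 5.** *Let $\psi$ be a gauge that fails* (I)*. There are essentially $H$-evenly quasiconvex functions $f,g:\mathbb R^n\to\mathbb R$, with $f$ Lipschitz and $g$ continuous, such that:*

(i) *for every $u\in\Sigma$, the maps $S_f(u,\cdot)$ and $D^H_g(u,\cdot)$ are single-valued and continuous on $(0,\infty)$;*

(ii) *for almost every $u\in\Sigma$, both maps have infinite $\psi$-variation on every subinterval of $(0,\infty)$.*

*Proof.* Take $K$ from Theorem 3. Extend it to $[0,\infty)$ by $K_{j+\theta}=jK_1+K_\theta$ for $j\in\mathbb N$ and $\theta\in[0,1]$. Put

$$L_\theta=K_\theta+\theta B,\qquad f(x)=\min\{\theta\ge0:x\in L_\theta\}. \tag{13}$$

Since $L_\theta+sB\subset L_{\theta+s}$, the function $f$ is $1$-Lipschitz. Its nonempty level sets $L_\theta$ are closed, convex and contain $0$, so it is $H$-evenly quasiconvex.

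If $f(x)=\theta>0$, continuity of the family shows that $x$ is a limit of points of the sets $L_{\theta'}$ with $\theta'<\theta$. So the global minimizer $0$ is the only local minimizer.

For $u\in\Sigma$, the function $t(\theta)=h_{L_\theta}(u)$ is an increasing homeomorphism of $[0,\infty)$. The half space $\{x:\langle u,x\rangle\ge t(\theta)\}$ misses $L_{\theta'}$ for $\theta'<\theta$, and it meets $L_\theta$ only at the $u$-maximizer. Thus

$$S_f(u,t(\theta))=\{x_\theta(u)+\theta u\}\qquad(\theta>0).$$

Theorem 3 gives the assertions about $f$.

Put $g(0)=0$. For $v\ne0$, put $g(v)=1/\theta$, where $\theta>0$ is determined by $h_{L_\theta}(v)=1$. Then

$$\operatorname{lev}(g,\le,1/\theta)=\{h_{L_\theta}\le1\},\qquad\operatorname{lev}(g,<,1/\theta)=\{h_{L_\theta}<1\}.$$

Hence $g$ is continuous and $H$-evenly quasiconvex. Since $g(sv)<g(v)$ for $v\ne0$ and $0<s<1$, it is essentially $H$-evenly quasiconvex.

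Let $v=u/t(\theta)$. The function $h_{L_\theta}$ is convex, and it is differentiable at $v$ with nonzero gradient. So $\partial^{GP}g(v)$ consists of the positive multiples of $\nabla h_{L_\theta}(v)$. Since $\langle\nabla h_{L_\theta}(v),v\rangle=1$, we obtain

$$D^H_g\big(u,1/t(\theta)\big)=\{x_\theta(u)+\theta u\}.$$

Theorem 3 gives the assertions about $g$. □

The exceptional directions in Theorem 4 cannot be avoided.

**Example 2.** Let $\zeta:[0,\infty)\to\mathbb R^{n-1}$ be any continuous map with $\zeta(0)=0$. Define $f$ by (13) with

$$K_\theta=\operatorname{conv}\{(\zeta(s),s):0\le s\le\theta\}.$$

As above, $f$ is Lipschitz and essentially $H$-evenly quasiconvex. For $u=(0,\dots,0,1)$ and $\theta>0$, we have $S_f(u,2\theta)=\{(\zeta(\theta),2\theta)\}$.

### 4.2 For $O$-evenly quasiconvex objective functions

An $O$-evenly quasiconvex function is constant on open rays from $0$. We therefore rotate a half space through the origin and record the solutions on a fixed hyperplane. For a function $F$ on $\mathbb R^{n+1}$, put

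$$S^O_F(u,t)=\{x\in\mathbb R^n:(x,1)\in\Omega_F,\ (u,-t)\in\partial^OF(x,1)\}.$$

**Theorem 6.** *Let $\psi$ be a gauge.*

(i) *If* (I) *holds and $F$ is $O$-evenly quasiconvex on $\mathbb R^{n+1}$, then $S^O_F(u,\cdot)$ has finite $\psi$-variation in bounded sets for almost every $u\in\Sigma$.*

(ii) *If* (I) *fails, there is a usc essentially $O$-evenly quasiconvex function $F$ on $\mathbb R^{n+1}$ such that $S_F^O=S_f$, where $f$ is the function in Theorem 5.*

*Proof.* (i) Put $f=F(\cdot,1)$. Since $F$ is constant on rays, $(x,1)\in\Omega_F$ if and only if $x\in\Omega_f$. By (1), $S_F^O(u,t)\subset S_f(u,t)$. Now apply Theorem 4.

(ii) Put $F(x,s)=\arctan f(x/s)$ for $s>0$, and $F(x,s)=\pi/2$ for $s\le0$. Each strict level set of $F$ is empty, the whole space, or an open convex cone not containing $0$. By separation, it is $O$-evenly convex. The sets $\operatorname{lev}(F,\le,\alpha)$ are intersections of strict level sets. Hence $F$ is usc and $O$-evenly quasiconvex.

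A local minimizer of $F$ with value below $\pi/2$ comes from a local minimizer of $f$, so it is global.

Let $x\in S_f(u,t)$ and $\langle u,z\rangle-ts\ge0$. If $s>0$, then $f(z/s)\ge f(x)$. If $s\le0$, then $F(z,s)=\pi/2$. In both cases $F(z,s)\ge F(x,1)$, so $x\in S_F^O(u,t)$. The reverse inclusion follows as in (i). □

### 4.3 For $R$-evenly quasiconvex objective functions

Let $\Sigma_-$ be the set of unit vectors all of whose coordinates are negative.

**Theorem 7.** *Let $\psi$ be a gauge that fails* (I)*. There are essentially strictly $R$-evenly quasiconvex functions $f,g:\mathbb R^n\to\mathbb R$, with $f$ Lipschitz and $g$ continuous, such that the following holds for almost every $u\in\Sigma_-$. Each of the maps $S_f(u,\cdot)$ and $D^R_g(u,\cdot)$ is single-valued and continuous on some interval, and has infinite $\psi$-variation on every subinterval of it.*

*Proof.* Take $K$ from Theorem 3. Let $\mathbf e=(1,\dots,1)$ and $G=\{x\in\mathbb R^n_+:x_1\cdots x_n\ge1\}$. For $0\le\theta\le1$, define the closed convex sets

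$$L_\theta=K_\theta+G+(3-\theta)\mathbf e.$$

Put $f(x)=\min\{\theta:x\in L_\theta\}$ on $L_1$, and $f=1$ elsewhere. We have

$$L_\theta+\mathbb R^n_+=L_\theta\subset\mathbf e+\mathbb R^n_+,\qquad L_\theta+sB\subset L_{\theta+s}\quad(0\le s\le1-\theta).$$

The last inclusion shows that $f$ is $1$-Lipschitz.

For $0<\alpha\le1$, the set $U=\operatorname{lev}(f,<,\alpha)$ is nonempty, open and convex. If $x\notin U$, separation gives $w\ne0$ with

$$\langle w,z\rangle<h_U(w)\le\langle w,x\rangle\qquad(z\in U).$$

Since $U+\mathbb R^n_+=U$, we have $w\le0$. Hence $h_U(w)\le\langle w,\mathbf e\rangle<0$, and $U$ is $R$-evenly convex. The other strict level sets are empty or equal to $\mathbb R^n$.

As in Theorem 5, no point with $0<f(x)<1$ is a local minimizer. Thus $f$ is essentially strictly $R$-evenly quasiconvex.

For $u\in\Sigma_-$, the set $G$ has a unique $u$-maximizer $d(u)$. The function $t(\theta)=h_{L_\theta}(u)$ is continuous and strictly increasing, and

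$$S_f(u,t(\theta))=\{x_\theta(u)+d(u)+(3-\theta)\mathbf e\}\qquad(0<\theta<1).$$

Theorem 3 gives the assertion about $f$.

Next put $C_\theta=K_\theta+\theta B+3\mathbf e\subset\mathbf e+\mathbb R^n_+$ for $0\le\theta\le1$, and define

$$g(v)=-\sup\big(\{0\}\cup\{\theta\in[0,1]:h_{C_\theta}(v)<-1\}\big).$$

For $v\ne0$, the value $h_{C_\theta}(v)$ is continuous and strictly increasing in $\theta$. Therefore

$$\operatorname{lev}(g,<,-\theta)=\{h_{C_\theta}<-1\}=\bigcap_{x\in C_\theta}\{v:\langle v,x\rangle<-1\}\qquad(0\le\theta<1),$$

and $\operatorname{lev}(g,\le,-\theta)=\{h_{C_\theta}\le-1\}$ for $0<\theta\le1$. So $g$ is continuous and strictly $R$-evenly quasiconvex, with values in $[-1,0]$.

If $g(v)=-\theta\in(-1,0)$, then $h_{C_\theta}(v)=-1$, and $g(sv)<g(v)$ for $s>1$. Hence $g$ is essentially strictly $R$-evenly quasiconvex.

For $u\in\Sigma_-$, we have $h_{C_\theta}(u)<0$. As in Theorem 5, differentiability of $h_{C_\theta}$ gives

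$$D^R_g\big(u,-1/h_{C_\theta}(u)\big)=\{x_\theta(u)+\theta u+3\mathbf e\}\qquad(0<\theta<1).$$

Theorem 3 completes the proof. □

### 4.4 Classification of gauges

A continuous path is bounded on compact intervals, so Theorems 4–7 give the following equivalence.

**Corollary 1.** *Let $n\ge2$, and let $\psi$ be a gauge. Choose any one of the following classes, together with one of the maps listed for it:*

(i) *usc essentially $H$-evenly quasiconvex functions $f$ on $\mathbb R^n$, with $S_f(u,\cdot)$ or $D^H_f(u,\cdot)$;*

(ii) *usc essentially $O$-evenly quasiconvex functions $F$ on $\mathbb R^{n+1}$, with $S^O_F(u,\cdot)$;*

(iii) *usc essentially strictly $R$-evenly quasiconvex functions $f$ on $\mathbb R^n$, with $S_f(u,\cdot)$ or $D^R_f(u,\cdot)$.*

*Then* (I) *holds if and only if, for every function in the class, the chosen map has finite $\psi$-variation in bounded sets for almost every $u\in\Sigma$.*

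For $\psi(r)=r^p$, the condition is $p>2$. For $\psi(r)=r^2(\log(2+1/r))^{-a}$ with $a\ge0$, it is $a>1$.

## 5 Conclusion

We have found how much control of the variation can be added to the optimality conditions of [16]. In a bounded set, and away from unconstrained local minimizers, the solution of a half-space problem makes $O(\lambda^{-2})$ moves of size at least $\lambda$, on average over directions. Summing this bound over the scales gives the test (I). Our construction shows that this summation loses nothing, even for Lipschitz objective functions with unique solutions. In particular, the finite length of convex solution paths cannot be replaced by finite quadratic variation in the quasiconvex case.
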